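# The Minimax Rate of Distributed Sparse Support Vector Machines for Every Communication Budget

Claude

*Autonomous unpublished manuscript*

**Abstract:** We study the estimation of a $q$-sparse linear support vector machine (SVM) in dimension $p$ from $N=mn$ observations stored on $m$ machines. Existing methods exchange vectors of $p$ real numbers and reach the pooled rate when the local samples are large. We allow the workers only $B$ bits in total. Assuming second moments of the features and two-sided quadratic bounds on the population hinge risk, we prove that the minimax squared error has order
$$\min\Big\{1,\ \frac{q\log(p/q)}{N}+\frac qn\log\Big(1+\frac{p}{B+q}\Big)\Big\}$$
for all $m,n\ge1$, $B\ge0$ and $2\le q\le p/4$. In particular, an average of $p/\log(p/q)$ bits per machine gives the optimal pooled rate, for any number of machines and without an initial estimator. The algorithm does not smooth the hinge loss, and each worker sends at most one message. The lower bound covers fully interactive protocols.

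**Keywords:** distributed learning; support vector machine; sparsity; bit budget; minimax rate; heavy tails

**MSC:** 62H30; 62C20; 68W15

## 1. Introduction

The support vector machine (SVM) [1] builds a linear classifier by minimizing the hinge loss. When only $q$ of the $p$ features matter, an $l_1$ penalty estimates its coefficients from $N$ observations with error of order $\sqrt{q\log p/N}$ [2]. We ask how much communication is needed to retain this accuracy when the observations are divided among $m$ machines, with $n$ on each.

Several distributed SVM estimators are available. Lian and Fan [3] averaged debiased local estimators, and Wang et al. [4] refined an initial estimator over several rounds. Zhou and Shen [5] applied the surrogate loss of [6,7] to the unsmoothed hinge loss. For sub-Gaussian features and a good initial estimator, their Theorem 1 bounds the error by a multiple of
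$$\lambda\sqrt q+\frac{q^{3/2}(\log p)^{5/2}}{n}+\sqrt{\frac{q\log p}{n}}+\frac{q^{3/2}\log p}{n^{3/4}},\tag{1}$$
where $\lambda$ is the penalty level. The third term is already the rate of a single machine. Wang, Zhang and Li [8] recently gave a bound without this term in the absence of corrupted machines. They also state that several rounds yield $\sqrt{q\log p/N}$ when $n\gtrsim\max\{q^2\log p,N^{2/3}\}$. Chen, Qiao and Zhu [9] treated a smoothed loss on decentralized networks. All of these methods exchange real vectors of length $p$.

Results in terms of bits mainly concern means. Braverman et al. [10] found the trade-off between error and communication for sparse Gaussian means up to logarithmic factors. With one observation per machine, Acharya et al. [11,12] closed this gap and showed that interaction saves a logarithm. Amiraz et al. [13] studied budgets smaller than the dimension. For sparse regression with limited memory, Steinhardt and Duchi [14] obtained upper and lower bounds that do not match. The SVM coefficient is not a mean. It is the zero of a nonlinear gradient with an unknown Hessian, and this gradient need not be sparse.

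In this paper, we replace (1) by the minimax rate for every budget, up to constant factors. Theorem 1 removes the restrictions on $m$ and $n$, the sub-Gaussian assumption and the initial estimator. It also improves $\log p$ to $\log(p/q)$, and it attains the pooled rate with less than one bit per coordinate per machine on average. Theorem 2 shows that no protocol has a better rate. To our knowledge, no such characterization was previously available for the sparse SVM.

Several of our tools come from earlier work. Repeated elimination of coordinates is the principle of distilled sensing [15], and adaptive selection is used for sparse means in [11,12]. Tower-like testing schedules appear in [16], and random rounding with Elias codes in [17]. Robust coordinatewise gradients for sparse estimation appear in [18,19], and stages of shrinking radius in [20]. Our lower bound follows the information-theoretic strategy of [10], with rare-event perturbations of the kind used for heavy-tailed means [21]. We add a gradient screening procedure with no logarithmic loss at any budget, and a family of SVM problems that is hard at every budget.

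Section 2 specifies the model. Section 3 gives the algorithm and proves the two bounds, and Section 4 concludes.

## 2. Problem Formulation

Let $(\mathbf x,y)\in\mathbb R^p\times\{-1,1\}$. An intercept can be included as a constant coordinate of $\mathbf x$. The population risk and one of its subgradients are
$$L(\beta)=\mathrm E(1-y\mathbf x^T\beta)_+,\qquad S(\beta)=-\mathrm E\{I(y\mathbf x^T\beta\le1)\,y\mathbf x\}.$$
The target $\beta_0$ minimizes $L$, and $\mathcal E(\delta)=L(\beta_0+\delta)-L(\beta_0)$ is the excess risk.

Each of $m$ machines holds $n$ independent copies of $(\mathbf x,y)$, and $N=mn$. Machine 1 is the master, and the others are workers. At each step of a *$B$-bit protocol*, the master may broadcast any message and then request one bit from a worker of its choice. Each action may depend on the acting machine's data, on all earlier communication and on shared or private randomness. The workers never send more than $B$ bits in total, and the master outputs the estimator. Broadcasts are not charged, which strengthens the lower bound. Remark 3 counts the broadcasts of our algorithm.

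Throughout, $2\le q\le p/4$ and
$$\omega=\log(p/q)>1,\qquad \psi=\log\Big(1+\frac p{B+q}\Big).$$
We write $\|\cdot\|$ for the Euclidean norm and $\log^*$ for the iterated logarithm. The median of $J$ numbers is the $\lceil J/2\rceil$-th smallest. The constants $c,C>0$ may change between occurrences and depend only on the constants $0<\mu\le1\le M$ in (A3) and (A4) below.

## 3. Distributed Learning for a Sparse SVM

Our method works in stages. A stage starts within distance $r$ of $\beta_0$, estimates the large coordinates of the gradient, and takes one $l_1$-penalized step. Set
$$\kappa=\frac{\mu}{\sqrt{6M}},\qquad\gamma=\frac{\kappa\mu^2}{512},\qquad\eta=\frac{\gamma}{32M^2},\qquad\rho=1-\frac{\eta\gamma}4 .$$
For a radius $0<r\le2/\mu$, set
$$\lambda=\frac{\mu^2r}{64\sqrt q},\qquad\theta=\frac{\kappa\lambda}{20},\qquad b=\lceil(6e/\theta)^2\rceil,\qquad\chi=\frac nb,\qquad D=\frac{(4Mr)^2}{q\theta^2}.$$
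Then $\theta\le1$ and $b\asymp q/r^2$, and $D\ge1$ depends only on $\mu$ and $M$. The large constants $C_0,C_1,C_2,C_*$ are fixed in the proofs, in that order.

Put $n'=\min(n,b)$, $\nu=\lfloor n/n'\rfloor$, $h=\lceil b/n'\rceil$ and $s=\max(2,\nu)$. A worker's *report* $Z\in\mathbb Z^p$ at a point $\beta$ is formed as follows. The worker averages $-I(y\mathbf x^T\beta\le1)y\mathbf x$ over each of $\nu$ disjoint blocks of $n'$ observations and takes the coordinatewise median. It multiplies the result by $\sqrt{n'}$ and rounds each coordinate randomly, without bias, to an adjacent integer. A sign bit and the Elias gamma code transmit $Z_j$ in at most $2+2\log_2(1+|Z_j|)$ bits.

> **Algorithm 1: Gradient screening.**
>
> **Input:** a point $\beta$, a radius $r$ and an integer $a\ge16$.
>
> Set $a_1=\max(a,s)$, $a_*=a_1+\lceil\omega\rceil$ and $a_{l+1}=\min\{\lceil e^{a_l/4}\rceil,a_*\}$. Let $l_*$ be the first index with $a_l=a_*$. Set $A_0=\{1,\dots,p\}$, $k_0=p$ and $k_l=\min\{p,Dq+pe^{-a_l/2}\}$.
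>
> **For** passes $l=1,\dots,l_*$:
>
> 1. Take $2\lceil a_l/s\rceil-1$ groups of $h$ unused workers, $H_l$ workers in all. Each sends $(Z_j)_{j\in A_{l-1}}$. Abort as soon as the pass would exceed $C_0k_{l-1}H_l$ bits.
> 2. Average $Z_j/\sqrt{n'}$ within each group, and let $\hat g^{(l)}_j$ be the median over the groups.
> 3. Set $A_l=\{j\in A_{l-1}:|\hat g_j^{(l)}|>2\theta\}$. Abort if $|A_l|>k_l$.
>
> **Shortcut:** if $\chi\ge a$, then $H_1=1$. In this case the first worker computes $A_1$ itself and sends only this set, or an abort symbol if $|A_1|>k_1$.
>
> **Output:** $\hat g$, equal to $\hat g^{(l_*)}$ on $A_{l_*}$ and zero elsewhere.

Given $\hat g$, the master computes by soft thresholding
$$\beta'=\arg\min_v\Big\{\hat g^Tv+\frac{\|v-\beta\|^2}{2\eta}+\lambda\|v\|_1\Big\}.\tag{2}$$
It obtains $\beta^+$ by rounding each coordinate of $\beta'$ toward zero to a multiple of $(1-\rho)r/\sqrt q$.

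> **Algorithm 2: Distributed SVM with budget $B$.**
>
> **Input:** a confidence parameter $u\ge1$.
>
> Set $w=(\omega+u)/m+u\psi$, $r_0^2=C_*qw/n$ and $r_i=\rho^{-i}r_0$. Let $i_*\ge0$ be the least integer with $r_{i_*}\ge1/\mu$. Start from $\beta=0$.
>
> **For** stages $i=i_*,i_*-1,\dots,1$:
>
> 1. Set $\alpha_i=\lceil C_1(u+i)\rceil$, and let $b_i,\chi_i$ correspond to $r_i$. Call the stage *local* if $\chi_i\ge C_2(\omega+\alpha_i)$.
> 2. Run Algorithm 1 on $(\beta,r_i,\alpha_i)$. In a local stage the master runs it alone, with $n$ replaced by $b_i$, simulating each worker with $b_i$ of its own unused observations.
> 3. Stop if the screening aborted or if $\|\beta^+-\beta\|>2r_i$. Otherwise replace $\beta$ by $\beta^+$.
>
> **Output:** the current point $\check\beta$.

### 3.1. An Upper Bound with the Lasso Penalty

Let $\Delta$ be the set of $\delta$ such that $\|\delta_{T^c}\|_1\le3\|\delta_T\|_1$ for some $T$ with $|T|\le q$. We use four assumptions.

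**(A1)** $\beta_0$ has at most $q$ nonzero coordinates.

**(A2)** $\mathrm Ex_j^2\le1$ for every $j$.

**(A3)** $\mathcal E(\delta)\ge\mu\min\{\|\delta\|^2,\|\delta\|\}$ for all $\delta\in\Delta$.

**(A4)** $\mathcal E(\delta)\le M\|\delta\|^2$ for all $\delta$.

**Remark 1.** *Assumption (A2) replaces sub-Gaussianity. Assumption (A3) is the restricted growth inequality invoked in Step 3 of the proof of [5, Theorem 1]. Assumption (A4) is not among the hypotheses listed in [5]. It holds if $\mathrm E\mathbf x\mathbf x^T$ has bounded eigenvalues and $L$ has a bounded Hessian on a fixed ball about $\beta_0$. To see this, use Taylor's theorem inside the ball and $\mathcal E(\delta)\le\mathrm E|\mathbf x^T\delta|$ outside it. We impose no sparsity or incoherence on the Hessian, and no minimal signal strength.*

**Theorem 1.** *Assume (A1)–(A4), and let $m,n\ge1$, $B\ge0$ and $u\ge1$. Algorithm 2 is a $B$-bit protocol with at most $C\log(2m)\log^*p$ rounds, in which each worker sends at most one message. With probability at least $1-e^{-u}$,*
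$$\|\check\beta-\beta_0\|^2\le C\min\Big\{1,\ \frac{q\{\log(p/q)+u\}}N+\frac{uq}n\log\Big(1+\frac p{B+q}\Big)\Big\}.$$
*The same bound holds for $\mathrm E\|\check\beta-\beta_0\|^2$.*

**Remark 2.** *Taking $u=1$ and $B=mp/\log(p/q)$ gives*
$$\mathrm E\|\check\beta-\beta_0\|^2\le C\,\frac{q\log(p/q)}N .$$
*Taking $u=A\log p$ with $A\ge1$, and $B=mp$, gives $\|\check\beta-\beta_0\|\le C\sqrt{Aq\log p/N}$ with probability at least $1-p^{-A}$. Both conclusions hold even for $n=1$. Bound (1) uses a single round, but that round transmits $(m-1)p$ real numbers.*

**Proof of Theorem 1.** The proof has three steps and uses Propositions 1 and 2 below. By construction,
$$\chi_i\asymp C_*w\rho^{-2i}.\tag{3}$$
In (3) and in Steps 1 and 2, the implied constants do not depend on $C_*$. Choose $C_1\ge16$ so that the failure probability in Proposition 2(a), with $a=\alpha_i$, is at most $e^{-u-i}$.

**Step 1. Observations, workers and rounds.** Apply Proposition 2(b) with $n$ replaced by $b_i$. A local stage uses at most $Cb_i(\omega+\alpha_i)=Cn(\omega+\alpha_i)/\chi_i$ observations. If $j$ is the smallest local index, then (3) bounds their total by
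$$Cn\sum_{i\ge j}\frac{\omega+\alpha_i}{\chi_i}\le C'n\,\frac{\omega+\alpha_j}{\chi_j}\le\frac{C'n}{C_2}.$$
Here $C'$ does not depend on $C_2$, so the total is at most $n$ for a large $C_2\ge1$.

A nonlocal stage has $\chi_i<C_2(\omega+\alpha_i)$, so it uses at most $C(\omega+\alpha_i)/\chi_i$ workers. By (3), the total is at most
$$\frac{C(\omega+u)}{C_*w}\le\frac{Cm}{C_*}<m$$
for large $C_*$. Hence the $m-1$ workers suffice. The same inequality for $\chi_i$ gives $\rho^{-2i}\le Cm(1+i)$, so a nonlocal stage has $i\le C\log(2m)$. Each such stage takes at most $C\log^*p$ rounds.

**Step 2. Bits.** Put $t_i=\chi_i/\alpha_i$. Since $w\ge u\psi$ and $\alpha_i\le Cu(1+i)$,
$$t_i\ge cC_*\psi\,\frac{\rho^{-2i}}{1+i}.\tag{4}$$
A nonlocal stage has $t_i<2C_2\omega$. If $B<q$, then $\psi\ge\log\{1+p/(2q)\}\ge\omega/2$. For large $C_*$, (4) then makes every stage local, and no bits are sent.

Now let $B\ge q$, and put $c_2=1/(4C_2)$. In a nonlocal stage,
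$$q\omega=p\omega e^{-\omega}\le pe^{-\omega/2}\le pe^{-c_2t_i}.$$
By Proposition 2(c), the stage therefore costs at most $Cp/t_i$ bits if $t_i<1$, and at most $Cpe^{-c_2t_i}$ bits otherwise. In both cases the cost is at most $Cp/(e^{c_2t_i}-1)$.

By (4), $c_2t_i\ge K_i\psi$, where $K_i=cC_*\rho^{-2i}/(1+i)\ge1$ for large $C_*$. Convexity gives
$$e^{K_i\psi}-1\ge K_i(e^\psi-1)=\frac{K_ip}{B+q}.$$
The total cost is thus at most $C(B+q)\sum_iK_i^{-1}\le CB/C_*$, which is at most $B$ for large $C_*$. This holds for every realization of the data. We now fix $C_*$.

**Step 3. Error.** Since $-\beta_0\in\Delta$ and $\mathcal E(-\beta_0)\le L(0)=1$, (A3) gives $\|\beta_0\|\le1/\mu$. If $i_*=0$, the output is zero and its error is at most $1/\mu=\min(1/\mu,r_0)$, as required.

Otherwise $r_0<1/\mu\le r_{i_*}\le2/\mu$. Say that stage $i$ succeeds if the screening does not abort and $\|\beta^+-\beta_0\|\le r_{i-1}$. Suppose all preceding stages succeeded, so that $\|\beta-\beta_0\|\le r_i$. The data of stage $i$ are independent of the past. By Propositions 1 and 2(a), it succeeds with conditional probability at least $1-e^{-u-i}$. In that case its step has length at most $2r_i$ and is accepted. Hence all stages succeed with probability at least $1-e^{-u}$, and the final error is then at most $r_0$.

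If the first failure occurs at stage $i$, the stopping rule bounds the final error by $r_i+2\sum_{j\le i}r_j\le Cr_i$. As $\rho^{-2}<2$,
$$\mathrm E\|\check\beta-\beta_0\|^2\le r_0^2+Cr_0^2\sum_{i\ge1}e^{-i}\rho^{-2i}\le Cr_0^2 .\qquad\square$$

The first proposition shows that the gradient need not be accurate in every coordinate. This is what allows the first screening pass to test at a constant confidence level.

**Proposition 1.** *Assume (A1), (A3) and (A4). Let $\|\beta-\beta_0\|\le r\le2/\mu$ and $g=S(\beta)$. Then $\|g\|^2\le Dq\theta^2$. Moreover, if*
$$\Phi:=\sum_{j=1}^p\big(|\hat g_j-g_j|-4\theta\big)_+^2\le q\theta^2,\tag{5}$$
*then $\|\beta^+-\beta_0\|\le\rho r$.*

**Proof of Proposition 1.** Write $\delta=\beta-\beta_0$ and $\delta'=\beta'-\beta_0$, and let $S_0$ be the support of $\beta_0$. For $\|v\|=r$, we have $g^Tv\le\mathcal E(\delta+v)-\mathcal E(\delta)\le4Mr^2$. Hence $\|g\|\le4Mr$, which is the first claim.

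Strong convexity of the objective in (2) gives
$$\|\delta'\|^2\le r^2-\|\delta'-\delta\|^2-2\eta\big\{\hat g^T\delta'+\lambda(\|\delta'_{S_0^c}\|_1-\|\delta'_{S_0}\|_1)\big\}.$$
Split $\hat g^T\delta'$ into three terms. Convexity with (A4), Young's inequality, and (5) give, respectively,
$$\begin{aligned}
g^T\delta&\ge\mathcal E(\delta)\ge2\mathcal E(\delta'/2)-M\|\delta'-\delta\|^2,\\
-2\eta g^T(\delta'-\delta)&\le\tfrac12\|\delta'-\delta\|^2+32\eta^2M^2r^2,\\
|(\hat g-g)^T\delta'|&\le4\theta\|\delta'\|_1+\theta\sqrt q\,\|\delta'\|.
\end{aligned}$$
Since $2\eta M\le1/2$ and $32\eta M^2=\gamma$, it follows that
$$\|\delta'\|^2\le(1+\eta\gamma)r^2-2\eta F(\delta'),\tag{6}$$
where
$$F(v)=2\mathcal E(v/2)+\lambda(\|v_{S_0^c}\|_1-\|v_{S_0}\|_1)-4\theta\|v\|_1-\theta\sqrt q\,\|v\|.$$

We claim that $F(v)\ge\gamma r^2$ when $\|v\|=r/2$. Note that (A3) gives $\mathcal E(z)\ge\mu^2\|z\|^2$ for $z\in\Delta$ with $\|z\|\le1/\mu$.

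First suppose that $\|v_{S_0^c}\|_1\le3\|v_{S_0}\|_1$ or $\|v\|_1\le\kappa\sqrt q\|v\|$. Under the former condition, $\mathcal E(v/2)\ge\mu^2\|v\|^2/4$. Under the latter, let $T$ index the $q$ largest coordinates of $v$ in magnitude. Then $\|v_{T^c}\|\le\|v\|_1/\sqrt q\le\kappa\|v\|$, and convexity yields
$$\mathcal E(v/2)\ge2\mathcal E(v_T/4)-\mathcal E(-v_{T^c}/2)\ge\Big\{\frac{\mu^2(1-\kappa^2)}8-\frac{M\kappa^2}4\Big\}\|v\|^2\ge\frac{\mu^2}{16}\|v\|^2 .$$
Under either condition $\|v\|_1\le4\sqrt q\|v\|$. Therefore
$$F(v)\ge\frac{\mu^2r^2}{32}-(\lambda+17\theta)\frac{\sqrt q\,r}2\ge\frac{\mu^2r^2}{64}\ge\gamma r^2.$$

If neither condition holds, then $\|v_{S_0^c}\|_1-\|v_{S_0}\|_1\ge\|v\|_1/2$, and
$$F(v)\ge\Big(\frac\lambda2-\frac{5\theta}\kappa\Big)\|v\|_1=\frac\lambda4\|v\|_1\ge\frac{\lambda\kappa\sqrt q\,r}8=\gamma r^2 .$$
This proves the claim.

Convexity of $\mathcal E$ gives $F(tv)\ge tF(v)$ for $t\ge1$, so the claim extends to $\|v\|\ge r/2$. By (6), either $\|\delta'\|<r/2$ or $\|\delta'\|^2\le(1-\eta\gamma)r^2$. In both cases $\|\delta'\|\le(1-\eta\gamma/2)r$. Rounding toward zero cannot increase the error outside $S_0$, and it moves $\beta'_{S_0}$ by at most $(1-\rho)r=\eta\gamma r/4$. $\square$

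**Proposition 2.** *Under (A2), Algorithm 1 has the following properties for any fixed $\beta$.*

*(a) If $g=S(\beta)$ satisfies $\|g\|^2\le Dq\theta^2$, then with probability at least $1-Ce^{-a/2}$ there is no abort and (5) holds.*

*(b) It always uses at most $C\log^*p$ passes and $C\{1+(a+\omega)/\chi\}$ workers.*

*(c) It always uses at most $Cpa/\chi$ bits if $\chi<a$, and at most $C(q\omega+pe^{-\chi/4})$ bits if $\chi\ge a$.*

**Proof of Proposition 2.** The integers $a_l$ are strictly increasing. Since $e^{t/4}\ge2t$ for $t\ge16$, they at least double at every step except possibly the last. Thus $\sum_la_l\le3a_*$. Once $a_l\ge\omega+1$, the next term is $a_*$, so $l_*\le C\log^*p$. Also $h/s\le2/\chi$ and $a_l\ge s$, whence
$$a_l/s\le H_l\le6a_l/\chi.\tag{7}$$
Summing (7) and using $a_1\le a+\chi$ proves (b).

For (c), the quotas and (7) bound the total cost of the passes $l\ge2$ by
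$$\frac C\chi\sum_{l\ge2}k_{l-1}a_l\le\frac C\chi\big(qa_*+pe^{-a_1/4}\big).$$
If $\chi<a$, then $a_1=a$ and the first pass costs at most $Cpa/\chi$. The claim follows because $q\omega\le p$. If $\chi\ge a$, then $a_1=\lfloor\chi\rfloor$. A set of size at most $k_1$, or an abort symbol, can be sent in
$$2+k_1\log_2(ep/k_1)\le C\big(q\omega+pa_1e^{-a_1/2}\big)$$
bits, and the claim follows again.

For (a), define all reports and all $\hat g_j^{(l)}$ whether or not they are transmitted, and define $A_l$ and $\hat g$ as if no abort occurred. We use a moment bound for medians. Let $Y_1,\dots,Y_J$ be independent with $\|Y_i\|_{L^t}\le\sigma$ for some $t\ge2$, and let $k=\lceil J/2\rceil$. At least $k$ of the $|Y_i|$ are as large as the absolute value of the median. Hence
$$\mathrm E|\mathrm{med}\,Y|^{tk}\le\sum_{|T|=k}\prod_{i\in T}\mathrm E|Y_i|^t\le4^k\sigma^{tk},\qquad\text{so}\qquad\|\mathrm{med}\,Y\|_{L^{tk}}\le2\sigma.\tag{8}$$

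By (A2), the $j$th coordinate of a block average has mean $g_j$ and variance at most $1/n'$. Using (8) and allowing for rounding,
$$\|Z_j-\sqrt{n'}g_j\|_{L^s}\le3.\tag{9}$$
If $h=1$, then $n'=b$. If $h>1$, then $\nu=1$, $s=2$ and the reports are unbiased. In either case a group average has $L^s$ error at most $3/\sqrt b$. A second use of (8) gives
$$\|\hat g_j^{(l)}-g_j\|_{L^{a_l}}\le\frac6{\sqrt b}\le\frac\theta e,\qquad P\big(|\hat g_j^{(l)}-g_j|>\theta\big)\le e^{-a_l}.\tag{10}$$
There are three ways to fail.

*Too many surviving coordinates.* At most $Dq$ coordinates have $|g_j|>\theta$. Every other member of $A_l$ has $|\hat g_j^{(l)}-g_j|>\theta$. By (10) and Markov's inequality, $P(|A_l|>k_l)\le e^{-a_l/2}$.

*Too many bits.* Condition on $A=A_{l-1}$ with $|A|\le k=k_{l-1}$, and note that $k\ge q$. The logarithm is concave, and $t\log(1+v/t)$ increases in $t$. So the length $\ell$ of one message satisfies
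$$2^{\ell/(2k)}\le2(1+\|Z_A\|_1/k).$$
By (9), the right side has $L^s$ norm at most $2(4+\sqrt{n'/k}\,\|g\|)\le C'$, where $C'=2(4+17\sqrt D)$. Take $C_0=2\log_2(eC')$. Independence of the workers, Markov's inequality and (7) give
$$P\Big(\sum\ell>C_0kH_l\Big)\le\frac{(C')^{sH_l}}{(eC')^{sH_l}}\le e^{-a_l}.$$

*An inaccurate output.* A discarded coordinate contributes to $\Phi$ only if $|g_j|>4\theta$, and it then contributes at most $g_j^2$. By (10), such a coordinate is discarded with probability at most $\sum_le^{-a_l}\le2e^{-a}$. A retained coordinate contributes at most $\theta^2|(\hat g_j^{(l_*)}-g_j)/\theta|^{a_*}$, which has mean at most $\theta^2e^{-a_*}$. Therefore
$$\mathrm E\Phi\le2e^{-a}\|g\|^2+p\theta^2e^{-a_*}\le(2D+1)e^{-a}q\theta^2,$$
and (5) fails with probability at most $(2D+1)e^{-a}$.

Summing these probabilities proves (a). $\square$

### 3.2. A Matching Lower Bound for Interactive Protocols

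Let $\mathcal P$ be the class of distributions satisfying (A1)–(A4). Let $\mathcal P_{\rm sg}$ be the subclass in which $\mathrm Ee^{v^T\mathbf x}\le e^{2\|v\|^2}$ for all $v$.

**Theorem 2.** *Let $\mu\le10^{-6}$ and $M\ge3/2$. There is an absolute constant $c>0$ such that, for all $m,n\ge1$ and $B\ge0$, the output $\hat\beta$ of every $B$-bit protocol satisfies*
$$\sup_{\mathcal P}\mathrm E\|\hat\beta-\beta_0\|^2\ge c\min\Big\{1,\ \frac{q\log(p/q)}N+\frac qn\log\Big(1+\frac p{B+q}\Big)\Big\}.$$
*If $B\ge p\log(2m)$, the same bound holds over $\mathcal P_{\rm sg}$.*

**Remark 3.** *Theorem 2 and Theorem 1 with $u=1$ determine the minimax rate. In particular, the budget $mp/\omega$ has optimal order once $m/\omega$ and $N/(q\omega)$ exceed suitable constants. Indeed, a risk of order $q\omega/N$ then forces $\psi\lesssim\omega/m$, and hence $B\gtrsim mp/\omega$.*

*The broadcasts of Algorithm 2 are also short. When all stages succeed, rounding leaves $O(q)$ nonzero coordinates in each iterate, and each is at most $C\sqrt N$ grid steps from zero. Announcing $A_l$ takes no more bits than the master has just received. The broadcasts then total at most $B+Cq\log(pN)\log(2m)$ bits.*

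**Proof of Theorem 2.** The proof has three steps and uses Propositions 3 and 4 below.

**Step 1. A family of SVM problems.** Let $T\subset\{2,\dots,p\}$ with $|T|\le q-1$. Let $0<\tau\le\sqrt{c_0/q}$, where $c_0\le1/16$ is a small absolute constant. Take the following independent variables:

- $y$ is a uniform sign, and $U$ is uniform on $(0,1)$;
- $V\in\{-1,1\}$ has $P(V=1)=4/5$;
- $G_2,\dots,G_p$ are standard normal;
- $\xi_2,\dots,\xi_p$ have variance at most one. They have a common law with mean $\tau$ on $T$, and a common law with mean zero outside $T$.

Define
$$\zeta=(V,\ G_2+\xi_2,\dots,G_p+\xi_p)^T,\qquad\mathbf x=yU\zeta.\tag{11}$$
By Proposition 3, this distribution belongs to $\mathcal P$. Its coefficient $\beta_{0j}$, for $j\ge2$, is at least $\tau/30$ on $T$ and zero outside $T$.

Put $z=p/(B+q)$. For a small absolute constant $c_3\le1/36$, choose
$$\tau^2=\min\{c_0/q,\ c_3\psi/n\},\qquad a=n\tau^2 .$$

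**Step 2. Likelihood ratios.** For $j\ge2$, a *column* consists of the variables that generate $\zeta_j$ in the $n$ observations of one machine. Its law is $Q_1$ if $j\in T$ and $Q_0$ otherwise. For two choices of $\xi$, we construct a probability density $\Lambda$ with respect to $Q_0$ such that
$$\mathrm{TV}(\Lambda Q_0,Q_1)\le\frac1{20m},\qquad\mathrm E_{Q_0}e^{t(\Lambda-1)}\le e^{t^2\sigma^2/2}\quad(t\in\mathbb R),\tag{12}$$
with $\sigma^2\le Cae^{6a}$. The concentration inequalities used here can be found in [22].

*Rare-event design.* Let $f=\min\{1/2,\max(2\tau,a)\}$ and $\pi=\tau^2/f^2\le1/4$. Set $\xi_j=(\pi-\varepsilon_j)/\sqrt\pi$, where $\varepsilon_j$ is Bernoulli with parameter $(1-f)\pi$ on $T$ and $\pi$ outside $T$. The means and variances are as required in Step 1.

Let $Z$ count the successes in a column. The exact likelihood ratio is $\Lambda=We^{-sZ}$, where
$$W=\Big(1+\frac{f\pi}{1-\pi}\Big)^n\le e^{4(1+2a)/3},\qquad0<s=\log\frac{1+f\pi/(1-\pi)}{1-f}\le3f.$$
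The bound on $W$ uses $nf\pi=a/f\le1+2a$. Moreover,
$$|\Lambda-We^{-sn\pi}|\le W\min\{1,\ s|Z-n\pi|\}.$$
For $0<t\le1$, we have
$$Q_0(s|Z-n\pi|>t)\le2e^{-t^2/(20a)}.$$
If $a\ge2\tau$, this is Bernstein's inequality with $s^2n\pi\le9a$ and $s\le3a$. If $a<2\tau$, it is Hoeffding's inequality with $ns^2\le36a$. After centering, $\Lambda$ is therefore sub-Gaussian with $\sigma^2\le CW^2a\le Cae^{6a}$. This bound does not involve $m$.

*Gaussian design.* Set $\xi_j=\tau I(j\in T)$. Conditioning on $(U,V)$ and using $\cosh t\le e^{t^2/2}$ shows that (11) lies in $\mathcal P_{\rm sg}$. Here a column consists of the $n$ values of $\zeta_j$, and $Z$ denotes their sum divided by $\sqrt n$. Let $t_0=\sqrt a+\sqrt{2\log(20m)}$, and take $\Lambda$ proportional to $e^{\sqrt a\min(Z,t_0)}$.

The normalizing constant lies in $[1/2,e^{a/2}]$. Hence $\Lambda\ge dQ_1/dQ_0$ on $\{Z\le t_0\}$, and the total variation distance is at most $Q_1(Z>t_0)\le1/(20m)$. Also, $\Lambda$ is Lipschitz in $Z$ with constant $2\sqrt a\,e^{\sqrt a\,t_0}$. Gaussian concentration gives (12) with
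$$\sigma^2=4a\exp\big\{2a+2\sqrt{2a\log(20m)}\big\}.$$
This is at most $Cae^{6a}$ if $m=1$. The same is true if $B\ge p\log(2m)$, because then $a\le z\le1/\log(2m)$.

In all these cases, $a\le c_3\log(1+z)$ gives
$$\sigma^2\le Cc_3(1+z)^{1/6}\log(1+z)\le C'c_3\min(z,z^{1/3}).$$
So Proposition 4 applies when $c_3$ is small.

**Step 3. Reduction to estimation.** Draw $T$ from the prior in Proposition 4, and let $\hat J_i$ maximize $\hat\beta_j$ over block $i$. If $J_i\ne0$ and $\hat J_i\ne J_i$, the squared error within that block is at least $(\tau/30)^2/2$. The Bayes risk is therefore at least
$$(q-1)\cdot\frac12\cdot\frac13\cdot\frac{\tau^2}{1800}\ge c\min\{1,\ q\psi/n\}.$$
A master holding all $N$ observations can simulate any protocol. Applying the bound with $(m,n,B)$ replaced by $(1,N,0)$ gives $c\min\{1,q\omega/N\}$, for either design. The larger of the two bounds proves the theorem. $\square$

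**Proposition 3.** *For small $c_0$, the distribution (11) satisfies (A1)–(A4) with $\mu=10^{-6}$ and $M=3/2$. Its minimizer $\beta_0$ vanishes outside $T\cup\{1\}$ and satisfies $\beta_{0j}\ge\tau/30$ for $j\in T$.*

**Proof of Proposition 3.** The covariance matrix of $\zeta$ is diagonal with entries at most 2, and $\|\mathrm E\zeta\|^2\le9/25+c_0\le1$. So $\mathrm E(\zeta^Tv)^2\le3\|v\|^2$, and (A2) follows from $\mathrm EU^2=1/3$.

Integrating over $U$ gives $L(\beta)=\mathrm E\phi(\zeta^T\beta)$, where $\phi(t)=1-t/2$ for $t\le1$ and $\phi(t)=1/(2t)$ for $t>1$. The derivative $\phi'$ is Lipschitz, with $\phi''(t)=t^{-3}I(t>1)\le1$ almost everywhere. Thus
$$L(\beta+v)\le L(\beta)+\nabla L(\beta)^Tv+\tfrac32\|v\|^2.\tag{13}$$

Let $v=(v_1,v')$ be a unit vector. We have $P(|\zeta^Tv|>1/20\mid V=1)\ge1/2$. If $\|v'\|\ge1/10$, this follows from the bound on the density of the Gaussian part. If $\|v'\|<1/10$, it follows from $|v_1|>0.99$ and Chebyshev's inequality.

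Let $e_1$ be the first coordinate vector. For $\|\beta-2e_1\|\le1/5$, we also have $P\{|\zeta^T(\beta-2e_1)|\ge1\}\le3/25$. So with probability at least $2/5-3/25>1/4$, both $\zeta^T\beta\in(1,3)$ and $|\zeta^Tv|>1/20$. It follows that
$$\mathrm E\{\phi''(\zeta^T\beta)(\zeta^Tv)^2\}\ge c_1:=1/43200,$$
and $L$ is $c_1$-strongly convex on this ball.

Direct calculation gives $\mathrm E\{V\phi'(2V)\}=0$ and $\mathrm E\phi'(2V)=-1/5$. Hence $\nabla L(2e_1)=-(\tau/5)\mathbf 1_T$. If $c_0<c_1^2/16$, then $L>L(2e_1)$ on the sphere of radius $1/10$ about $2e_1$. So $L$ has a unique global minimizer $\beta_0$, and it lies inside that sphere. Consequently $\mathcal E(\delta)\ge c_1\|\delta\|^2/2$ for $\|\delta\|\le1/10$, and by convexity $\mathcal E(\delta)\ge c_1\|\delta\|/20$ otherwise. This proves (A3), and (13) proves (A4).

By Jensen's inequality, setting the coordinates outside $T\cup\{1\}$ to zero cannot increase $L$. Uniqueness then gives the claim about the support, and (A1). If $T$ is nonempty, symmetry and uniqueness show that $\beta_0$ takes a common value $\beta_*$ on $T$. Convexity and (13) yield
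$$\frac{\tau|T|\beta_*}5\ge L(2e_1)-L(\beta_0)\ge\frac{\|\nabla L(2e_1)\|^2}6=\frac{\tau^2|T|}{150}.\qquad\square$$

**Proposition 4.** *Choose $K=q-1$ disjoint blocks of size $d=\lfloor p/q\rfloor$ in $\{2,\dots,p\}$. Independently for each $i$, let $J_i=0$ with probability $1/2$, and otherwise let $J_i$ be uniform on block $i$. Put $T=\{J_i:J_i\ne0\}$. Suppose (12) holds with $\sigma^2\le\epsilon\min(z,z^{1/3})$, where $z=p/(B+q)$ and $\epsilon$ is a small absolute constant. Then any $B$-bit protocol that outputs an index $\hat J_i$ in each block satisfies*
$$\bar P:=\frac1K\sum_{i=1}^KP(\hat J_i=J_i\mid J_i\ne0)\le\frac23 .$$

**Proof of Proposition 4.** Fix $J=(J_1,\dots,J_K)$, and let $P_J$ be the corresponding law. Let $X_{kj}$ denote column $j$ of machine $k$. Let $R$ collect the master's columns, all copies of $(y,U,V)$ and all randomness of the protocol. Put $\mathcal T=(R,\Pi)$, where $\Pi$ is the string of bits sent by the workers.

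Given $R$, the string $\Pi$ has at most $2^B$ possible values. Each value corresponds to a product set in the workers' data. Hence the workers are conditionally independent given $\mathcal T$. Since the columns are independent under $P_J$, the mutual informations $I^J_{kj}=I(X_{kj};\mathcal T)$ satisfy
$$\sum_{k\ge2}\sum_jI^J_{kj}\le I\big((X_{kj})_{k\ge2,j};\Pi\mid R\big)\le B.\tag{14}$$

Suppose $J_i=0$, and let $j$ lie in block $i$. Change the law of column $j$ from $Q_0$ to $\Lambda Q_0$ on every worker. By conditional independence, the law of $\mathcal T$ acquires the density $\prod_{k\ge2}u_k$, where $u_k=\mathrm E_J\{\Lambda(X_{kj})\mid\mathcal T\}$. Likewise, $\mathrm E_Ju_k=1$ and $\mathrm E_Ju_ku_l=1$ for $k\ne l$.

By (12) and the variational formula for relative entropy, every law $Q$ satisfies $(\mathrm E_Q\Lambda-1)^2\le2\sigma^2\mathrm{KL}(Q\|Q_0)$. Applying this to the conditional law of $X_{kj}$ gives
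$$v_{J,j}:=\sum_{k\ge2}\mathrm E_J(u_k-1)^2\le2\sigma^2\sum_{k\ge2}I^J_{kj}.\tag{15}$$
We also have
$$\Big(1-\prod_ku_k\Big)_+\le\Big|\sum_k(u_k-1)\Big|+4\sum_k(u_k-1)^2 .$$
This is trivial when the last sum exceeds $1/4$. Otherwise it follows from $\log(1+t)\ge t-t^2$ for $|t|\le1/2$. Since the $u_k$ are uncorrelated, the law of $\mathcal T$ moves in total variation by at most
$$\min\{1,\sqrt{v_{J,j}}+4v_{J,j}\}\le3\sqrt{v_{J,j}}.$$

Next, change the master's column $j$ to $\Lambda Q_0$, and apply the Cauchy–Schwarz inequality with $\mathrm E_{Q_0}\Lambda^2\le1+\sigma^2$. Finally, replace $\Lambda Q_0$ by $Q_1$ in column $j$ on all machines, which changes probabilities by at most $1/20$. If $J'$ is $J$ with $J_i$ replaced by $j$, we obtain
$$P_{J'}(\hat J_i=j)\le\frac1{20}+\Big[(1+\sigma^2)\big\{P_J(\hat J_i=j)+3\sqrt{v_{J,j}}\big\}\Big]^{1/2}.$$

Average over $i$, over $j$ in block $i$, and over $J$ conditioned on $J_i=0$. The average of $P_J(\hat J_i=j)$ is $1/d$. Since $P(J_i=0)=1/2$, (14) and (15) bound the average of $v_{J,j}$ by $4\sigma^2B/(Kd)$. As $Kd\ge p/4$, this is at most $16\sigma^2/z$. Jensen's inequality, together with $d\ge4$ and $z\le2d$, now gives
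$$\bar P\le\frac1{20}+\Big[(1+\sigma^2)\Big(\frac1d+\frac{12\sigma}{\sqrt z}\Big)\Big]^{1/2}\le\frac1{20}+\Big[\frac14+2\epsilon+12\epsilon^{1/2}+12\epsilon^{3/2}\Big]^{1/2}.$$
This is at most $2/3$ for small $\epsilon$. $\square$

## 4. Conclusions

Under (A1)–(A4), we have determined the minimax rate of a distributed sparse SVM for every number of machines, local sample size and budget. The communication term in the squared error has order $q\log(p/q)/n$ at $B=0$ and decreases logarithmically until $B$ is of order $p$. After that it has order $qp/(nB)$, and a budget of $mp/\log(p/q)$ bits reaches the pooled rate.

The algorithm takes $q$, $\mu$ and $M$ as inputs. Its constants are not optimized, and we have not evaluated it numerically. We do not determine the rate over the sub-Gaussian subclass when $B<p\log(2m)$, nor the least number of rounds needed for the optimal trade-off.

## References

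1. Vapnik, V. *The Nature of Statistical Learning Theory*; Springer, 1995.
2. Peng, B.; Wang, L.; Wu, Y. An error bound for $l_1$-norm support vector machine coefficients in ultra-high dimension. *J. Mach. Learn. Res.* **2016**, *17*, 8279–8304.
3. Lian, H.; Fan, Z. Divide-and-conquer for debiased $l_1$-norm support vector machine in ultra-high dimensions. *J. Mach. Learn. Res.* **2018**, *18*, 1–26.
4. Wang, X.; Yang, Z.; Chen, X.; Liu, W. Distributed inference for linear support vector machine. *J. Mach. Learn. Res.* **2019**, *20*, 1–41.
5. Zhou, X.; Shen, H. Communication-efficient distributed learning for high-dimensional support vector machines. *Mathematics* **2022**, *10*, 1029.
6. Jordan, M.I.; Lee, J.D.; Yang, Y. Communication-efficient distributed statistical inference. *J. Am. Stat. Assoc.* **2019**, *114*, 668–681.
7. Wang, J.; Kolar, M.; Srebro, N.; Zhang, T. Efficient distributed learning with sparsity. arXiv:1605.07991, 2016.
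8. Wang, Y.; Zhang, L.; Li, K. Byzantine-robust distributed sparse learning revisited. arXiv:2605.13283, 2026.
9. Chen, C.; Qiao, N.; Zhu, L. Efficient distributed learning over decentralized networks with convoluted support vector machine. arXiv:2503.07563, 2025.
10. Braverman, M.; Garg, A.; Ma, T.; Nguyen, H.L.; Woodruff, D.P. Communication lower bounds for statistical estimation problems via a distributed data processing inequality. In *Proc. STOC*, 2016; pp. 1011–1020.
11. Acharya, J.; Canonne, C.L.; Sun, Z.; Tyagi, H. Unified lower bounds for interactive high-dimensional estimation under information constraints. arXiv:2010.06562, 2020.
12. Acharya, J.; Canonne, C.L.; Sun, Z.; Tyagi, H. The role of interactivity in structured estimation. arXiv:2203.06870, 2022.
13. Amiraz, C.; Krauthgamer, R.; Nadler, B. Distributed sparse normal means estimation with sublinear communication. arXiv:2102.03060, 2021.
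14. Steinhardt, J.; Duchi, J. Minimax rates for memory-bounded sparse linear regression. In *Proc. COLT*, 2015.
15. Haupt, J.; Castro, R.M.; Nowak, R. Distilled sensing: Adaptive sampling for sparse detection and estimation. *IEEE Trans. Inf. Theory* **2011**, *57*, 6222–6235.
16. Agarwal, A.; Agarwal, S.; Assadi, S.; Khanna, S. Learning with limited rounds of adaptivity: Coin tossing, multi-armed bandits, and ranking from pairwise comparisons. In *Proc. COLT*, 2017.
17. Alistarh, D.; Grubic, D.; Li, J.; Tomioka, R.; Vojnovic, M. QSGD: Communication-efficient SGD via gradient quantization and encoding. In *Proc. NIPS*, 2017.
18. Liu, L.; Li, T.; Caramanis, C. High dimensional robust M-estimation: Arbitrary corruption and heavy tails. arXiv:1901.08237, 2019.
19. Merad, I.; Gaïffas, S. Robust methods for high-dimensional linear learning. arXiv:2208.05447, 2022.
20. Agarwal, A.; Negahban, S.; Wainwright, M.J. Stochastic optimization and sparse statistical recovery: Optimal algorithms for high dimensions. In *Proc. NIPS*, 2012.
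21. Devroye, L.; Lerasle, M.; Lugosi, G.; Oliveira, R.I. Sub-Gaussian mean estimators. *Ann. Stat.* **2016**, *44*, 2695–2725.
22. Boucheron, S.; Lugosi, G.; Massart, P. *Concentration Inequalities*; Oxford University Press, 2013.
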